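# THE SELECTED-RESIDUAL LAW, ONE DIRECTION AT A TIME

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When a residual is chosen by least squares on a Gaussian sketch, the ratio of its sketched to its exact squared norm is a scaled product of independent chi-square and beta variables. This is the main theorem of *Post-Selection Certification of Gradient Coresets*. This note proves it at full strength by a short induction. One reflection removes one fitted direction and one sketch row. The sketched minimum does not change, and the exact squared norm changes by an independent scalar factor. These factors telescope. The only Gaussian facts used are rotation invariance and the independence of length and direction. No matrix is inverted and no density is computed.

## 1 INTRODUCTION

A coreset whose weights are fitted on a sketch tends to look more accurate in that sketch than it is. Anonymous (2026, Theorem 3.1), called the source paper below, determines this bias exactly for a fixed affine family. With $m$ sketch rows and $k$ fitted directions, the sketched residual has a chi-square law with $m-k$ degrees of freedom. An independent beta variable describes the inflation of the exact residual.

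The beta law is the substantial part. The usual proofs solve the normal equations, establish independence by Gaussian regression theory, and then determine the law of the coefficient vector $(A^\top A)^{-1}A^\top z$ or of its norm. For this last step the source paper integrates over the random matrix $A$. Other proofs use Wishart theory or the argument behind Hotelling's $T^2$ distribution.

Solving for all coefficients at once is unnecessary. Minimizing over a single coefficient turns the problem with parameters $(m,k)$ into the same problem with parameters $(m-1,k-1)$. This one reduction gives both laws, their independence, uniqueness of the minimizer, and the degenerate case $m\le k$.

The contribution is that proof, given completely in Section A.1. The theorem is not new, and the individual devices are classical. Section 3.3 compares the proof with the shortest earlier route I know, and Section 4 credits the ideas it uses.

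## 2 The Target and the Facts Assumed

Fix $b\in\mathbb R^d$ and a $k$-dimensional subspace $L$ with $\sigma=\operatorname{dist}(b,L)>0$. For $m\ge1$, let $P\in\mathbb R^{m\times d}$ have independent $N(0,1/m)$ entries. The selected residual is

$$\widehat v\in\operatorname*{arg\,min}_{v\in b-L}\|Pv\|^2. \tag{1}$$

Norms are Euclidean. A vector or matrix is *standard Gaussian* if its entries are independent $N(0,1)$ variables.

**Two Gaussian facts.** A standard Gaussian vector has the following properties.

- **(G1)** Its coordinates along any fixed orthonormal family are independent $N(0,1)$ variables.
- **(G2)** Its length and its direction are independent.

Both reflect the rotation invariance of its law.

**Chi-square and beta variables.** Let $g_1,g_2,\dots$ be independent $N(0,1)$ variables and write

$$S_j=g_1^2+\dots+g_j^2 .$$

For positive integers $p$ and $q$, the law of $S_p$ is $\chi^2_p$, and the law of $S_p/S_{p+q}$ is $\mathrm{Beta}(p/2,q/2)$.

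## 3 The exact law and what its proof requires

### 3.1 Fitting on a fixed affine family

**Theorem 3.1** (Selected-residual law; Anonymous, 2026)**.** *If $0\le k<m$, the minimizer in Equation (1) is almost surely unique, and*

$$X=\frac{m\|P\widehat v\|^2}{\sigma^2},\qquad B=\frac{\sigma^2}{\|\widehat v\|^2}$$

*are independent, with*

$$X\sim\chi^2_{m-k},\qquad B\sim\mathrm{Beta}\!\left(\frac{m-k+1}{2},\frac k2\right). \tag{2}$$

*For $k=0$ the second law means $B=1$. Consequently,*

$$T_{m,k}:=\frac{m\|P\widehat v\|^2}{\|\widehat v\|^2}=XB,\qquad 
\mathbb E\,\frac{\|P\widehat v\|^2}{\|\widehat v\|^2}=\frac{(m-k)(m-k+1)}{m(m+1)}. \tag{3}$$

*If $m\le k$, the sketched minimum is almost surely zero, although $\|v\|\ge\sigma$ throughout $b-L$.*

**Why one direction is enough.** Reflect the sketch so that the first fitted direction appears only in the first row. Its coefficient can then cancel that row, whatever the other coefficients are. What remains is a Gaussian problem with one fewer row and one fewer direction. Its variables $X',B'$ satisfy

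$$X=X',\qquad B=B'C,\qquad C\overset d=\frac{S_m}{S_{m+1}},$$

with $C$ independent of the smaller problem. After $k$ steps there are $m-k$ rows and nothing to fit, which gives the chi-square law. The factors collected along the way multiply to

$$\frac{S_{m-k+1}}{S_{m-k+2}}\cdots\frac{S_m}{S_{m+1}}=\frac{S_{m-k+1}}{S_{m+1}},$$

which gives the beta law. Section A.1 verifies each step.

### 3.2 The two thresholds follow from the same sums

Let $q_{m,\delta}$ be the lower $\delta$-quantile of $\chi^2_m$, and let $\Phi$ be the standard normal distribution function. The uncorrected certificate $\|\widehat v\|^2\le m\|P\widehat v\|^2/q_{m,\delta}$ has coverage $p_m=\mathbb P\{T_{m,k}\ge q_{m,\delta}\}$.

**Corollary 3.2** (Two thresholds; Anonymous, 2026, Theorem 3.2)**.** *Fix $0<\delta<1$, and let $m\to\infty$ with $k/m\to\kappa\in[0,1)$. Then $\|P\widehat v\|/\|\widehat v\|\to1-\kappa$ in probability. If $k/\sqrt m\to c<\infty$, then*

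$$p_m\longrightarrow1-\Phi\big(\Phi^{-1}(\delta)+\sqrt2\,c\big). \tag{4}$$

*If $k/\sqrt m\to\infty$, and in particular if $\kappa>0$, then $p_m\to0$.*

The proof is in Section A.2.

### 3.3 What the induction removes

The regression proofs begin in the same way. For independent standard Gaussian $A\in\mathbb R^{m\times k}$ and $z\in\mathbb R^m$, they write $\eta=(A^\top A)^{-1}A^\top z$ and $B=1/(1+\|\eta\|^2)$. A projection argument conditional on $A$ gives the law of $X$ and its independence from $\eta$. The law of $\|\eta\|^2$ then needs a second argument.

The shortest such argument I know is the textbook derivation of Hotelling's distribution (Wijsman, 1957; Anderson, 2003, Section 5.2), which is already simpler than the source paper's integral. With a fresh standard Gaussian $g\in\mathbb R^k$ and columns $a_j$ of $A$, it reads

$$\|\eta\|^2\overset d=g^\top(A^\top A)^{-1}g\overset d=\|g\|^2\big[(A^\top A)^{-1}\big]_{11}
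=\frac{\|g\|^2}{\operatorname{dist}\big(a_1,\operatorname{span}(a_2,\dots,a_k)\big)^2}\overset d=\frac{\chi^2_k}{\chi^2_{m-k+1}}.$$

The four equalities use a square root of the conditional covariance, a conditional rotation, the Schur complement identity, and a second projection argument. Table 1 compares the complete proofs.

Table 1: **Ingredients of each complete proof.** All four start by standardizing the problem.

| Route | Minimizer | Law of $X$ and independence | Law of $B$ |
|---|---|---|---|
| Source paper | Normal equations | Conditional projections | Joint density, matrix Jacobian, radial integration |
| Wishart theory | Normal equations | Partitioned Wishart theorem | Matrix-$t$ theorem |
| Hotelling's distribution | Normal equations | Conditional projections | Matrix square root, rotation, Schur complement, projection |
| This note | One reflection and a scalar equation | Inherited from the smaller problem | Cancellation of two ratios |

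## 4 Related work

**Sketched regression.** Ahfock et al. (2021) obtain the multivariate Student law of the sketched coefficients from a normal–inverse-Wishart mixture. Browne & Andrews (2024) derive that law, and its independence from the sketched residual sum, from partitioned Wishart matrices. The source paper combines these ingredients into Theorem 3.1, and the change of coordinates that opens Section A.1 is essentially its orthogonal reduction. Epperly & Webber (2026) give exact expected residuals for Gaussian and random orthonormal sketches.

**Adaptive filtering.** In the notation of Section A.1, let $W=Z^\top Z$ and let $f$ be the last coordinate vector. Then $B=(f^\top W^{-1}f)^2/(f^\top W^{-2}f)$. This is the real form of the signal-to-noise loss whose beta law is due to Reed et al. (1974). Khatri & Rao (1987) give exact confidence bounds for the realized signal-to-noise ratio in the real and complex cases, and Besson (2021) presents the Wishart derivation. Gerlach & Kretschmer (1990) recover results of Reed et al. from the Gram–Schmidt canceller, which also removes one input at a time. Theirs is the closest approach in spirit. I have not been able to compare its details with Section A.1, and I claim no priority for stagewise elimination.

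**Triangular reduction of Gaussian matrices.** The reflection is the first step of Householder (1958) triangularization. Its effect on a Gaussian matrix is familiar from the decomposition of Bartlett (1933) and the bidiagonal model of Silverstein (1985). From Viswanath & Trefethen (1998) I take the observation that each substitution step in a Gaussian triangular system multiplies the squared norm of the solution by an independent factor. Telescoping consecutive beta variables is also classical. The proof below derives what it needs of these ideas directly.

## 5 Discussion and conclusion

Each fitted direction costs one sketch row and contributes one independent inflation factor. This accounts for both parts of the selected-residual law and for its collapse once the rows run out. The assumptions are those of the source theorem: a Gaussian sketch, a fixed affine family, and exact unconstrained fitting. Under them, the whole theorem follows from one elimination step and the rotation invariance of a Gaussian vector.

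## A Complete Proofs

### A.1 The selected-residual law

**Coordinates.** Let $e$ be the component of $b$ orthogonal to $L$. Let the columns of $V$ be an orthonormal basis of $L$ followed by $e/\sigma$. Then $b-L=\{\sigma Vx:x_{k+1}=1\}$, and $Z=\sqrt m\,PV$ is an $m\times(k+1)$ standard Gaussian matrix by (G1). Equation (1) becomes

$$\text{problem }(m,k):\qquad\text{minimize }\|Zx\|^2\text{ over }x\in\mathbb R^{k+1}\text{ with last coordinate }1.$$

In terms of its minimizer $\widehat x$, we have $X=\|Z\widehat x\|^2$ and $B=1/\|\widehat x\|^2$.

**Removing one direction.** Let $m,k\ge1$. The first column of $Z$ has length $r$, where $r^2\sim\chi^2_m$, so $r>0$ almost surely. Let $O$ be the reflection taking that column to $(r,0,\dots,0)^\top$, or the identity if the two coincide. Write

$$OZ=\begin{pmatrix}r&h^\top\\0&Z'\end{pmatrix},\qquad h\in\mathbb R^k,\quad Z'\in\mathbb R^{(m-1)\times k}.$$

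The matrix $O$ depends only on the first column. Conditioning on that column and applying (G1) to the others shows that $r,h,Z'$ are independent, with $h$ and $Z'$ standard Gaussian. For $x=(t,y)\in\mathbb R\times\mathbb R^k$,

$$\|Zx\|^2=(rt+h^\top y)^2+\|Z'y\|^2. \tag{5}$$

The constraint involves only $y$. Hence $(t,y)$ is a minimizer exactly when $y$ solves problem $(m-1,k-1)$ for $Z'$ and $t=-h^\top y/r$. The two problems have the same minimum value.

**Induction.** We show by induction on $k$ that, for every $m>k$, the minimizer is almost surely unique and

$$X\perp B,\qquad X\sim\chi^2_{m-k},\qquad B\overset d=S_{m-k+1}/S_{m+1}. \tag{6}$$

For $k=0$ the only feasible point is $x=1$, so $X\sim\chi^2_m$ and $B=1$.

For $k\ge1$, apply the induction hypothesis to $Z'$. Call its minimizer $\widehat y$ and its two variables $X',B'$. By Equation (5), the unique minimizer for $Z$ is $\widehat x=(-h^\top\widehat y/r,\ \widehat y)$. Since $\widehat y$ has last coordinate $1$, we may set $\xi=h^\top\widehat y/\|\widehat y\|$. Then $\|\widehat x\|^2=\|\widehat y\|^2(1+\xi^2/r^2)$, so

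$$X=X',\qquad B=B'C,\qquad C=\frac{r^2}{r^2+\xi^2}.$$

Given $(r,Z')$, the variable $\xi$ is the coordinate of $h$ along a fixed unit vector, so it is $N(0,1)$ by (G1). Thus $r,\xi,Z'$ are independent. The pair $(X',B')$ is a function of $Z'$, so by the induction hypothesis $X',B',C$ are mutually independent, with

$$X'\sim\chi^2_{m-k},\qquad B'\overset d=\frac{S_{m-k+1}}{S_m},\qquad C\overset d=\frac{S_m}{S_{m+1}}.$$

The two displayed ratios are themselves independent by (G2): the first depends only on the direction of $(g_1,\dots,g_m)$, and the second only on its length and on $g_{m+1}$. Therefore $B'C$ has the law of their product, $S_{m-k+1}/S_{m+1}$. This proves Equation (6), and with it Equation (2).

**The mean and the case $m\le k$.** For $k<m$, symmetry among $g_1,\dots,g_{m+1}$ gives $\mathbb EB=(m-k+1)/(m+1)$. Together with $\mathbb EX=m-k$ and independence, this gives Equation (3).

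If $m\le k$, remove a direction $m$ times. The minimum value is unchanged and no rows remain, so that value is zero. The bound $\|v\|\ge\sigma$ on $b-L$ is the definition of $\sigma$. □

### A.2 The two thresholds

Take $X\sim\chi^2_{m-k}$ independent of the $g_i$, and put $D=S_{m+1}-S_{m-k+1}$, a sum of $k$ squares. By Equation (6), $T_{m,k}$ has the law of

$$T=X\,\frac{S_{m-k+1}}{S_{m+1}}=X-D\,\frac{X}{S_{m+1}}.$$

Chebyshev's inequality shows that a $\chi^2_n$ variable is $n+O_{\mathbb P}(\sqrt n)$. Hence $T/m\to(1-\kappa)^2$ in probability, which gives the limit of the norm ratio. The central limit theorem gives

$$\frac{q_{m,\delta}-m}{\sqrt{2m}}\longrightarrow\Phi^{-1}(\delta). \tag{7}$$

In particular $q_{m,\delta}/m\to1$, so $p_m\to0$ when $\kappa>0$.

If $\kappa=0$, then $X/S_{m+1}=1+o_{\mathbb P}(1)$ and $D=k+o_{\mathbb P}(\sqrt m)$. Therefore

$$\frac{T-m}{\sqrt{2m}}=\frac{X-(m-k)}{\sqrt{2m}}-\big(\sqrt2+o_{\mathbb P}(1)\big)\frac{k}{\sqrt m}+o_{\mathbb P}(1).$$

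The first term on the right converges in law to $N(0,1)$. The left side thus converges in law to $N(-\sqrt2\,c,1)$ when $k/\sqrt m\to c$, and tends to $-\infty$ in probability when $k/\sqrt m\to\infty$. Comparing with Equation (7) gives Equation (4) in the first case and $p_m\to0$ in the second. □
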